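# Sequence Repetitions Characterize the Cost of HMM Dynamic Programs above the Trellis Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a dynamic program for a k-state hidden Markov model can be when it is tailored to one observed sequence X of length n. By a dynamic program we mean a straight-line program that applies ×, + and max to the model parameters. Let

$$\delta_k(X)=\max_{\ell\ge1}\ \frac1\ell\sum_{|W|=\ell}\min\{k,\mathrm{occ}_X(W)\}.$$

We show that the Viterbi score, the likelihood and the Baum-Welch counts can be computed with $O(k^2\delta_k\log^2(2n/\delta_k))$ operations. Conversely, for every X and every k, any dynamic program for one of these tasks that uses T operations satisfies $T+nk=\Omega(k^2\delta_k/\log^2 n)$. Thus, up to polylogarithmic factors and the trellis size nk, precomputing repeated substrings is optimal among dynamic programs on each individual sequence. This lower bound is unconditional. For $n^{\varepsilon}\le k\le n^{1-\varepsilon}$ we also find that the worst-case cost on binary sequences is $\Theta(nk^2/\log n)$. Finally, under a non-uniform version of the Strong Exponential Time Hypothesis, we show that a family of sequences over a fixed alphabet admits a polynomial speedup in n, by any algorithm with a polynomial-size index, exactly when it is polynomially compressible.

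**Key words:** HMM, Viterbi, dynamic programming, compression, tropical circuits, lower bounds

## 1 Introduction

The Viterbi algorithm [23] and the forward-backward and Baum-Welch algorithms [5] are the standard tools for decoding and training hidden Markov models (HMMs). Each of them fills a trellis of nk cells using $\Theta(nk^2)$ operations. One sequence is often evaluated against many models, for instance in successive rounds of training. It then pays to study the sequence once and to build a dynamic program especially for it.

Mozes, Weimann and Ziv-Ukelson [19] showed how to do this by compression. They precompute a $k\times k$ matrix for each of a set of repeated substrings, and then cross every occurrence of such a substring in one step. With Lifshits [18] they extended the method to arbitrary grammars, at a cost of $k^3$ per rule, and gave a Four Russians variant with a speedup of order log n. Each compression scheme gives a different bound, which leaves two questions. What is the best speedup that repetitions can give on a particular sequence? And is there any other property of a sequence that a dynamic program could exploit?

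Earlier lower bounds concern specially constructed inputs. Backurs and Tzamos [4] derived the near-optimality of Viterbi's algorithm from the APSP and weighted clique hypotheses. Both hypotheses have since been refuted by Alman and Vassilevska Williams [2a], and Jin [12] has used fast matrix multiplication to obtain a polynomial speedup for NFA acceptance, the Boolean case of decoding. Abboud, Backurs, Bringmann and Künnemann [1] proved conditional worst-case bounds for combinatorial algorithms that run automata on grammar-compressed strings. Abboud and Vassilevska Williams [2] exhibited fixed sequences that are conditionally hard for edit distance.

Unconditional bounds for dynamic programs go back to Kerr [15] and to Jerrum and Snir [11]; see Jukna [13]. The classical bounds for iterated matrix products use fresh variables at every step. In an HMM the same variables recur at every step, and this is precisely what makes speedups possible. We know of no earlier bound that applies to an arbitrary given sequence.

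**Our results.** Write $r=n/\delta_k(X)$. This number plays the role of the compression ratio.

1. After $O(n\log n)$ preprocessing of X, decoding and likelihood evaluation take $O(k^2\delta_k\log^2 2r)$ operations. This is a speedup of $\Omega(r/\log^2 2r)$ (Theorem 1).
2. For every X and k, a dynamic program of size T for either task satisfies $T+nk=\Omega(k^2\delta_k/\log^2 n)$, even if it may err by any fixed factor (Theorem 2). So if S is the best speedup of a dynamic program on X, then min{S,k} and min{r,k} agree up to polylogarithmic factors in n. This is our main result.
3. If $k\ge n^\varepsilon$ and the Lempel-Ziv compression ratio of X is at most $k^{1-\varepsilon}$, then no dynamic program gains more than a constant times that ratio. For $n^\varepsilon\le k\le n^{1-\varepsilon}$, the Four Russians speedup is therefore optimal among dynamic programs on worst-case binary sequences (Corollaries 1 and 2).
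4. The bounds in items 1 and 2 also hold for the expected counts of Baum-Welch training (Corollary 3).
5. Items 2 to 4 do not cover subtraction, division or branching. For unrestricted algorithms we prove a coarser, conditional statement. Under non-uniform SETH and over a fixed alphabet, query time $n^{1-\Omega(1)}k^{O(1)}$ with a polynomial-size index is possible exactly on polynomially compressible families (Theorem 3).

**Roadmap.** Section 2 defines the model and Section 3 discusses $\delta_k$. The algorithm is in Section 4 and the lower bound in Section 5. Section 6 treats training, and Section 7 treats unrestricted algorithms.

## 2 Preliminaries

Let $X=x_1\cdots x_n$ with $n\ge2$. Logarithms are to base 2. The *parameters* of a model are the probabilities $P_{i,j}$ of moving from state j to state i and the probabilities $e_i(\sigma)$ that state i emits σ. They are *admissible* if they are positive and each state's transition probabilities, and its emission probabilities, sum to at most 1. Missing mass belongs to an end state or to letters absent from X. The weight of a state path $q_1,\dots,q_n$ is

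$$\prod_{t=1}^n e_{q_t}(x_t)\prod_{t=2}^n P_{q_t,q_{t-1}} .\tag{1}$$

The *Viterbi score* $V_X$ is the maximum weight of a path, and the *likelihood* $F_X$ is the sum of all weights. An initial distribution adds O(k) operations to our upper bounds, and fixing it to be uniform shows that our lower bounds still apply. We therefore omit it until Section 7.

**Dynamic programs.** We use the usual circuit model of pure dynamic programming [11,13].

**Definition 1 (Dynamic Program).** *A dynamic program for (X,k) is a straight-line program whose inputs are the parameters and positive constants, and whose gates are the binary operations ×, + and max. Its size is its number of gates. It is* valid *if there is a number K such that, for all admissible parameters, its output is within a factor K of $V_X$.*

The program and the number K may depend on X and k in any way. Since $V_X\le F_X\le k^nV_X$, programs that compute the likelihood are valid too. In logarithmic scale, programs that use only × and max are the (max,+), or tropical, circuits.

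**Dictionary programs.** Let $M^\sigma_{i,j}=e_i(\sigma)P_{i,j}$, and let $M(W)=M^{w_\ell}\cdots M^{w_1}$ for $W=w_1\cdots w_\ell$. Products are max-times for decoding and ordinary for the likelihood. Following [18,19], a *dictionary* is a grammar with rules $A\to BC$, and a *parse* writes X as a concatenation of phrases, each a letter or the word of a nonterminal. A rule costs one matrix-matrix product and a phrase costs one matrix-vector product. Hence D rules and n′ phrases give a dynamic program of size

$$O(k^2(kD+n')).\tag{2}$$

## 3 Measuring Repetitions

It was observed in [19] that precomputing M(W) becomes profitable once W occurs about k times. This suggests paying for the first k occurrences of each word and for no others. Let occ(W) count the occurrences of W in X, overlaps included.

**Definition 2 (Truncated Substring Complexity).** *Let $d_\ell=\sum_{|W|=\ell}\min\{k,\mathrm{occ}(W)\}$ and $\delta_k=\max_\ell d_\ell/\ell$.*

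For k = 1 this is the substring complexity δ of [16,21]. Clearly $\delta\le\delta_k\le\min\{k\delta,n\}$.

**Observation 1.** *Every dictionary and parse satisfy $2kD+n'\ge\delta_k$.*

Indeed, for $\ell\ge2$, at most $\ell n'$ occurrences of words of length ℓ cross a phrase boundary. Any other occurrence spells one of at most ℓD words that cross the split point of a rule. Hence $d_\ell\le\ell(n'+kD)$. Similarly $d_1\le n'+2kD$.

**A motivating example.** Suppose X consists of c copies of a reference genome of length N, with e point mutations in total. Then $d_\ell\le kN+\ell(e+c)$, so $\delta_k\le kN+e+c$. Up to logarithms, each mutation costs $k^2$ in our bound, whereas a bound in terms of grammar size charges $k^3$ per rule.

Observation 1 limits only dictionary programs. A general dynamic program may reorder factors, merge computations from distant positions, and discard paths that can never be optimal. Section 5 deals with these possibilities.

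## 4 Acceleration via Frequent Substrings

**Theorem 1.** *For every X and k, a dictionary and a parse with $kD+n'=O(\delta_k\log^2 2r)$ can be found in $O(n\log n)$ time. Hence $V_X$ and $F_X$ have exact dynamic programs of size $O(k^2\delta_k\log^2 2r)$.*

We use Rytter's AVL grammars [22], which have the following properties when all words have length O(L). Every substring of a nonterminal's word is a concatenation of $O(\log 2L)$ existing nonterminals. A nonterminal for such a substring, or for the concatenation of two nonterminals, can be added with $O(\log 2L)$ rules. Squaring a nonterminal takes one rule.

Let L be the least power of two with $L\ge r$, and put $\Lambda=\log 2L$. A word is *frequent* if it occurs at least k times. Definition 2 gives two bounds for each ℓ:

- there are at most $\ell\delta_k/k$ frequent words of length ℓ;
- infrequent words of length ℓ have at most $\ell\delta_k$ occurrences in total.

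A word U, whose length ℓ is a power of two not exceeding L, is a *core* if AUB is frequent for some A and B of length 2ℓ.

**Lemma 1.** *There is an AVL grammar with $O(\Lambda^2\delta_k/k)$ rules and words of length O(L) in which every core is a substring of the word of some symbol.*

*Proof.* We proceed by induction on ℓ. Cores of length 1 are letters. Let U be a core of length $\ell\ge2$, with frequent extension AUB and least period ρ.

Suppose first that $\rho>\ell/5$. If U occurs in a word already stored for this ℓ, do nothing. Otherwise store the middle 3ℓ letters Y of AUB. The word Y consists of six cores of length ℓ/2, so it takes O(Λ) rules.

Every substring of Y of length 2ℓ contains U, and so occurs in no word stored earlier for this ℓ. The first ρ of these substrings are distinct, since two equal ones at distance less than ρ would give U a smaller period. Thus Y accounts for more than ℓ/5 new frequent words of length 2ℓ. At most $10\delta_k/k$ words are therefore stored for each ℓ.

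Suppose now that $\rho\le\ell/5$. Let W be the prefix of U of length ρ. It is primitive, and $W^5$ is frequent. If no rotation of W has been treated, build W, which lies in the first half of U, itself a core. Then square it until its length is at least 2L. This takes O(Λ) rules and covers all substrings of $W^\infty$ of length at most L.

Let ℓ′ be the power of two in $[2\rho,4\rho)$. The word $W^5$ has ρ distinct substrings of length ℓ′. By the theorem of Fine and Wilf [8], each has least period ρ, so each determines W up to rotation. Hence at most $4\delta_k/k$ words W are treated for each ℓ′.

There are O(Λ) values of ℓ and ℓ′, and the bound follows. □

The four steps of the framework of [19] are now as follows.

(I) *Dictionary Selection:* take the grammar of Lemma 1.

(II) *Encoding:* compute M(W) for each nonterminal, bottom-up.

(III) *Parsing:* cover X by aligned blocks of length L. Accept a block of length ℓ if, together with 2ℓ letters on each side, it lies within X and forms a frequent word. Halve every other block, stopping at single letters and dropping blocks outside X. Write each accepted block, which is a core, as O(Λ) symbols of the grammar.

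(IV) *Propagation:* start from the vector $(e_i(x_1))_i$ and apply one matrix for each later phrase. The first letter is always a phrase of its own.

**Time Complexity Analysis.** Apart from O(1) blocks near the ends of X, a rejected block of length ℓ has an infrequent neighborhood of length 5ℓ. The ℓ windows of length 6ℓ that start 0 to ℓ−1 positions before this neighborhood are infrequent as well. Different blocks give different windows, so $6\delta_k+O(1)$ bounds the number of rejected blocks of each length. Step III therefore ends with $O(n/L+\delta_k\Lambda)=O(\delta_k\Lambda)$ blocks and $O(\delta_k\Lambda^2)$ phrases. With (2), this gives the size bound.

For the preprocessing, all values $d_\ell$ can be read from a suffix tree. All substrings of lengths $2^i$ and $5\cdot2^i$ can be named and counted by doubling [14] in $O(n\log n)$ time. Lemma 1 does not depend on the order in which cores of one length are treated, so we treat only those requested by step III or by the recursion. There are $O(\delta_k\Lambda)$ requests. Each needs O(L) time to find a period and to mark the names of newly covered words, for a total of $O(n\Lambda)$. The grammar operations take $O(\delta_k\Lambda^2)=O(n)$ time. This proves Theorem 1.

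If maximizers are recorded, an optimal path is recovered in O(n) further time. By Observation 1, the dictionary and parse are within a factor $O(\log^2 2r)$ of the best possible for the cost (2).

## 5 A Lower Bound for Every Sequence

**Theorem 2.** *For every X and k, every valid dynamic program of size T satisfies*

$$T+nk=\Omega\!\left(k^2\delta_k(X)/\log^2 n\right),$$

*where the implied constant is absolute.*

**Definition 3 (Fresh Block).** *An interval [i,j] is a* p-fresh block *if $x_i\cdots x_j$ has no occurrence starting at a position $i'<i$ with $i'\equiv i\pmod p$.*

Theorem 2 will follow from the next lemma, which is proved in Sections 5.1 and 5.2.

**Lemma 2.** *Let $k\ge256$, $k/16\le p\le k/8$ and $1\le s\le k/16$. Let $R\ge3$ be odd, with $(k/2s)^{R/2}\ge nk^2$. Suppose that $[3,n-2]$ contains m disjoint intervals, called windows, each of length at most s and each containing R disjoint p-fresh blocks. Then every valid program has at least $2^{-14}mk^2$ multiplication gates.*

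We associate a random state path with each window and assign that path to one multiplication. We then show that each multiplication receives total probability $O(1/k^2)$. Charging monomials to gates that fix some of their vertices is a standard method [11,17]. Our task is to show that a gate also fixes a location in X, although the variables say nothing about time.

### 5.1 Test paths

Identify a monomial with its exponent vector, and a state path with the exponent vector of (1). Let Π be the convex hull of all paths.

A *derivation* is a tree obtained by unfolding the program from its output, keeping both inputs of each multiplication and one input of each other gate. Its leaves multiply to a monomial, with constants ignored. Let $\mathcal M$ be the set of these monomials. The following is a form of the homogenization argument of [11].

**Lemma 3.** *For a valid program, every vector in $\mathcal M$ has degree at least 2n−1. Those of degree 2n−1 lie in Π and include all vertices of Π.*

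*Proof.* Let c be a positive vector, set each parameter ξ to $\theta^{c_\xi}$, and let θ tend to 0. These parameters are eventually admissible. The output has order $\theta^{\min_{\mathcal M}c\cdot h}$, while $V_X=\theta^{\min_\Pi c\cdot h}$. So the two minima are equal.

Taking $c=\mathbf 1$ gives the first claim. Now take $c=\mathbf 1+\epsilon c'$, with c′ arbitrary and ε small. It follows that c′ has the same minimum on Π as on the vectors of $\mathcal M$ of degree 2n−1. Hence their convex hull is Π. □

Divide the states into two special states α and β, two sets C and C′, each indexed by $\mathbb Z_p$, and a set I of *inner* states. Note that $|I|-s\ge k/2$. The *allowed* transitions are $y\to y+1$ within C and within C′, and all transitions of the kinds

$$\alpha\to C,\qquad C\to I,\qquad I\to I,\qquad I\to C',\qquad C'\to\beta .$$

A path is *legal* if it goes from α to β by allowed transitions.

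The random *test path* of a window [a,b] is defined as follows. Choose $t_0,t_*\in\mathbb Z_p$ independently and uniformly. The path is

- in α at time 1;
- in state $t-t_0$ of C at each time $2\le t<a$;
- in distinct, uniformly random inner states at times $a,\dots,b$;
- in state $t-t_*$ of C′ at each time $b<t<n$;
- in β at time n.

Suppose $h\in\Pi$ involves only allowed transitions and has one emission from each of α and β. In any representation of h as a convex combination of paths, each path uses only variables of h. Such a path can visit α only first and β only last, so it must do both. Thus all these paths are legal.

Let $\mathrm{in}_u$, $\mathrm{em}_u$ and $\mathrm{out}_u$ be the linear forms that count transitions into u, emissions from u, and transitions out of u. For $u\ne\alpha,\beta$, the *balances* $\mathrm{in}_u-\mathrm{em}_u$ and $\mathrm{em}_u-\mathrm{out}_u$ vanish on legal paths. So does

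$$\psi=\sum_{y\in C}\big(y\,(\mathrm{in}_y-\mathrm{em}_y)+(y+1)(\mathrm{em}_y-\mathrm{out}_y)\big),$$

where y ranges over $0,\dots,p-1$. Transitions within C cancel in ψ modulo p. Let $\mathrm{em}_C$ count all emissions from C. For an integer vector h that involves only allowed transitions, we get

$$\psi(h)\equiv \mathrm{em}_C(h)+\sum_{y\in C}y\,h[\alpha\to y]-\sum_{y\in C}(y+1)\,h[y\to I]\pmod p.\tag{3}$$

The same identity holds for C′, with its own entry and exit transitions.

**Lemma 4.** *Let the integer vector h be a convex combination of legal paths. Suppose that its factors at inner states form one simple path from C to C′, each factor occurring once, and that this path emits the word Y. Put $\tau=\mathrm{em}_C(h)+2$. Then each path in the combination reads Y at a position congruent to τ modulo p, and the average of these positions is τ.*

*Proof.* The vector h has exactly one transition $\alpha\to y$ and exactly one transition $y'\to I$. Every path in the combination uses both and then follows the simple path. It therefore reads Y after a number of steps in C that is congruent to $y'+1-y$. These numbers average to $\mathrm{em}_C(h)$. By (3) and $\psi(h)=0$, this average is also congruent to $y'+1-y$. □

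In particular, *every test path is a vertex of Π.* Indeed, in a convex combination equal to it, every path reads the window at a position congruent to a. The window contains a fresh block, so each of these positions is at least a. They average to a, so they all equal a, and each path is the test path itself.

By Lemma 3 every test path has a derivation. We fix one for each.

### 5.2 The load of a gate

**Assigning paths to gates.** In a test path, *mark* the transition into the first position of each of the R fresh blocks. Each marked variable labels exactly one leaf of the derivation. Descend from the root for as long as some child has more than R/2 marked leaves. The descent stops at a multiplication, and we *assign* the test path to that gate.

This node divides the monomial into three *parts*: the leaves below the first child, the leaves below the second child, and all other leaves. Each part has at most (R−1)/2 marked leaves, so each has at least one.

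The *load* of a gate is the sum, over all windows, of the probability that the test path is assigned to it. The loads sum to m. It thus suffices to show that every gate g has load at most $2^{14}/k^2$.

**Hybrids.** Let ω and ω′ be test paths assigned to g. Taking some parts from ω and the others from ω′ gives a *hybrid* h, and the opposite choice gives h′. Both have derivations, and $h+h'=\omega+\omega'$.

By Lemma 3, both hybrids have degree 2n−1 and lie in Π. They involve only allowed transitions, so each has at most one emission from α. Together they have two, so each has exactly one, and the same holds for β. Hence hybrids are convex combinations of legal paths. Exchanging a single part now gives the following.

**Observation 2.** *Let a linear form be constant on legal paths. Its value on part c is the same for all test paths assigned to g.*

This applies to the balances, to ψ and its analogue for C′, to the total number of emissions, and to the numbers of emissions from α and from β. It also applies to the number of transitions of each of the kinds $\alpha\to C$ and $C'\to\beta$.

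Call an inner state of the path a *cut state* if its incoming transition, its emission and its outgoing transition do not all lie in one part. This happens exactly when one of its balances is nonzero on some part, and the balances then tell which part holds each of the three factors. So g determines the set of cut states, along with this information. Let w be their number.

If $w>R/2$, the test path of a given window visits all cut states with probability at most $(2s/k)^w$. The load is then at most $n(2s/k)^{R/2}\le k^{-2}$. From now on assume $w<R/2$.

**Signatures.** Suppose the cut states are visited in the order $u_1,\dots,u_w$, at times $t_1<\dots<t_w$. Their emissions divide the remaining factors at inner states into *stretches* $0,\dots,w$. Stretch 0 begins with the transition from C, and stretch w ends with the transition into C′.

Stretch j lies in a single part $B_j$, which is determined by g and the order. All three parts occur among the $B_j$, because each holds a marked transition. Let $B_{-1}$ and $B_{w+1}$ be the parts holding the transitions out of α and into β. These are determined by g.

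More than R/2 of the fresh blocks contain no cut state. Each of them lies in one stretch, together with its marked transition, so they cannot all lie in one part. Hence there are two stretches j and j′ with $B_j\ne B_{j'}$ that each contain a whole fresh block. Choose the first such pair.

Put $t_{w+1}=t_*$ and $t_{-1}=t_{w+2}=0$, and define the *gaps*

$$\gamma_i=(t_{i+1}-t_i)\bmod p\qquad(-1\le i\le w+1).$$

The *signature* of the test path consists of the order of the cut states, the pair (j,j′), and the w+3 gaps. The inner gaps $\gamma_1,\dots,\gamma_{w-1}$ are the actual time differences, since these are positive and sum to less than $s\le p$.

In the congruences below, which are modulo p, "const" depends only on g, the order and the part c. Square brackets denote indicators. The test path enters C at state $2-t_0$ and leaves it from state $a-1-t_0$. By (3) and Observation 2, the number of emissions from C in part c is congruent to

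$$\text{const}+[c=B_{-1}]\,t_0+[c=B_0]\,(a-t_0).$$

Let $y_c$ count the emissions of part c that come from C or from stretch 0. Stretch 0 has $t_1-a$ emissions, so

$$t_1=2+y_1+y_2+y_3,\qquad y_c\equiv\text{const}+[c=B_{-1}]\gamma_{-1}+[c=B_0]\gamma_0 .\tag{4}$$

In the same way, the number of emissions of part c that come from stretch w or from C′ is congruent to $\text{const}+[c=B_w]\gamma_w+[c=B_{w+1}]\gamma_{w+1}$. Each inner stretch i has $\gamma_i-1$ emissions. The emissions of the cut states, of α and of β lie in fixed parts. Since the total number of emissions in each part is fixed, we obtain

$$\sum_{i:\,B_i=c}\gamma_i\equiv\text{const}\qquad(c=1,2,3).\tag{5}$$

The three sums in (5) are nonempty and involve disjoint sets of gaps. So three of the gaps are determined by the other w. Among those w, some number $f\ge w-4$ are inner gaps, and these can be chosen in at most $\binom pf\le p^f/f!$ ways. There are w! orders and at most $(w+1)^2$ pairs (j,j′). Therefore

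$$\text{the number of signatures at } g\text{ is at most }(w+1)^6p^w.\tag{6}$$

**From signatures to locations.** The *placement* of a test path consists of its window, the values $t_0$ and $t_*$, and the time at which it visits each cut state. The placement determines the signature, and the part to which each non-cut position of the window belongs. We need a converse.

A *coloring* divides the inner states other than the cut states into three classes of fixed sizes, each at least s. A test path assigned to g *respects* the coloring if each of its non-cut inner states has the color of the part that holds it.

**Lemma 5.** *Two test paths that are assigned to g, respect the same coloring and have the same signature have the same placement.*

*Proof.* Call the paths ω and ω′, and put $\Delta_c=y_c(\omega')-y_c(\omega)$. By (4), each $\Delta_c$ is a multiple of p.

Let J be one of the two sets of parts $\{B_j\}$ and $\{1,2,3\}\setminus\{B_j\}$. In either case there is a stretch, namely j or j′, whose part is outside J and which contains a fresh block in both paths.

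Form the hybrid that takes the parts in J from ω′ and the others from ω. Its stretches join at the cut states in the common order. Because of the coloring, no inner state is repeated. So the factors at inner states form one simple path, and Lemma 4 applies.

Place the word Y of that lemma at position τ. The inner gaps of ω and ω′ agree, so each $u_i$ then falls at time $t_i(\omega)+\Delta$, where $\Delta=\sum_{c\in J}\Delta_c$. The fresh block retained from ω is thus displaced by exactly Δ.

By Lemma 4, Y occurs in X at some position that is at most τ and congruent to τ. Since p divides Δ, a negative Δ would give the block an earlier occurrence in its own residue class. Hence $\Delta\ge0$. Exchanging the roles of ω and ω′ gives $\Delta\le0$.

Adding the results for the two choices of J gives $\Delta_1+\Delta_2+\Delta_3=0$. By (4), the two paths have the same $t_1$. The windows are disjoint, so the paths have the same window, and the gaps determine the rest of the placement. □

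**Bounding the load.** Consider a placement π of some test path assigned to g. The random test path of its window has placement π with probability at most $p^{-2}(2/k)^w$. Let $\phi(\pi)$ be the probability that it is assigned to g, conditioned on this event.

We can sample from the conditional distribution in two steps. First choose a uniformly random coloring. Then fill the non-cut positions that π puts in part c with distinct, uniformly random states of color c. The resulting filling is invariant under permutations of the non-cut inner states, so it is uniform.

It follows that $\phi(\pi)$ is at most the probability that the random coloring is respected by some test path that has placement π and is assigned to g. For each fixed coloring, Lemma 5 shows that the placements with this property have distinct signatures. By (6), $\sum_\pi\phi(\pi)\le(w+1)^6p^w$. The load of g is therefore at most

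$$\frac{(w+1)^6}{p^2}\left(\frac{2p}{k}\right)^w\le\frac{(w+1)^6\,4^{-w}}{p^2}\le\frac{64}{p^2}\le\frac{2^{14}}{k^2}.$$

This proves Lemma 2. □

### 5.3 Finding fresh blocks

Suppose X has Z disjoint p-fresh blocks. Discard the at most four blocks that meet the first two or the last two positions. Group the others into runs of R consecutive blocks, and take the span of each complete run as a window. At most n/s windows are longer than s. So, for p, s and R as in Lemma 2,

$$T\ge2^{-14}k^2\left(Z/R-3-n/s\right).\tag{7}$$

We also have $T\ge k^2-1$. Indeed, each transition parameter occurs in some vertex of Π and must therefore be read.

*Proof of Theorem 2.* For $k<256$ the claim follows from $\delta_k\le n$. Otherwise choose p uniformly among the primes in $[k/16,k/8]$, of which there are $\Omega(k/\log k)$. A positive integer below n is divisible by at most $2\log n/\log k$ of them. So there is $\mu\le k$, with $\mu=\Omega(k/\log n)$, such that any two positions are congruent modulo p with probability at most $1/(2\mu)$.

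Each of the first $\lceil\mu\rceil$ occurrences of a word is then p-fresh with probability at least 1/2. Choose ℓ with $d_\ell=\ell\delta_k$. For some p there are at least $\mu d_\ell/(2k)$ fresh blocks of length ℓ. Blocks that start in one residue class modulo ℓ are disjoint, so we may take $Z=\Omega(\delta_k/\log n)$.

Set $s=\min\{\lfloor k/16\rfloor,n\}$, and let R be the least odd integer with $R/2\ge2+\log_8(4n^3)$. Then $R=O(\log n)$, and

$$(k/2s)^{R/2}\ge(k/2s)^2\cdot4n^3\ge nk^2.$$

Since $n/s\le32n/k+1$, the theorem follows from (7) and $T\ge k^2-1$. □

For larger k we can avoid all logarithmic losses. Let z(X) be the number of phrases in the Lempel-Ziv parse [17a], in which each phrase is the shortest prefix of the remaining text that has no occurrence starting earlier.

**Corollary 1.** *Fix $0<\varepsilon<1$. If $k\ge n^\varepsilon$ and $n/z(X)\le k^{1-\varepsilon}$, then every valid program has size $\Omega_\varepsilon(k^2z(X))$.*

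*Proof.* We may assume that k is large, since otherwise n is bounded. All phrases except the last are p-fresh for every p. Take $s=\lfloor k^{1-\varepsilon/2}\rfloor$. Then some $R=O(1/\varepsilon^2)$ satisfies the condition of Lemma 2, and $n/s\le2k^{-\varepsilon/2}z(X)$. Apply (7) and $T\ge k^2-1$. □

**Corollary 2.** *Fix $0<\varepsilon\le1/2$ and let $n^\varepsilon\le k\le n^{1-\varepsilon}$. Over binary sequences of length n, the worst-case size of an optimal dynamic program for $V_X$ or $F_X$ is $\Theta_\varepsilon(nk^2/\log n)$.*

*Proof.* A prefix of a de Bruijn sequence of order $\lceil\log n\rceil$ has $z(X)\ge n/\lceil\log n\rceil$, so Corollary 1 gives the lower bound. For the upper bound, put all binary words of length at most $(\varepsilon/2)\log n$ into the dictionary, as in [18], and use (2). □

**The additive term.** The term nk cannot simply be deleted from Theorem 2. Izhakian and Merlet [10] proved that $k\times k$ tropical matrices satisfy a nontrivial semigroup identity for every k. So there are distinct binary words U and U′, of equal length, with M(U) = M(U′) under max-times multiplication.

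Fix k. Let X be one letter followed by N words from {U,U′}, arranged as in a de Bruijn sequence. Then $\delta_k(X)=\Omega(N/\log N)$, yet repeated squaring computes $V_X$ with $O(\log N)$ operations. We do not know whether the additive term is needed for the exact likelihood.

## 6 The Training Problem

The dictionary and the parse do not depend on the parameters, so they are computed once for all iterations. An iteration of Viterbi training then costs one decoding, plus O(n) time to trace the path and count along it.

A Baum-Welch iteration needs, for each parameter ξ, the posterior expected number of times that ξ is used. This equals $N_\xi/F_X$, where $N_\xi=\xi\,\partial F_X/\partial\xi$. The update normalizes the counts $N_\xi$ state by state.

**Corollary 3.** *All counts $N_\xi$ are computed by a dynamic program of size $O(k^2\delta_k\log^2 2r)$. Every dynamic program of size T that computes them satisfies $T+nk=\Omega(k^2\delta_k/\log^2n)$.*

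*Proof.* Reverse-mode differentiation [6] computes all partial derivatives of a (+,×) program with a constant-factor overhead, using only + and ×. Its use for forward-backward is well known [7]. Applying it to Theorem 1 gives the upper bound.

Conversely, $\sum_{i,j}N_{P_{i,j}}=(n-1)F_X$. So $k^2-1$ further additions turn a program for the counts into a valid program. Also $T\ge k^2$, because the transition counts are $k^2$ distinct outputs and none of them is an input. Now apply Theorem 2. □

## 7 Beyond Dynamic Programs

We now allow arbitrary word-RAM algorithms and ask when the dependence on n can be improved polynomially.

A *support query* for X presents a k-state HMM, with an initial distribution and with zero probabilities allowed, and asks whether X has positive probability. Any multiplicative approximation of the Viterbi score or of the likelihood answers it.

Fix a finite alphabet and a set $\mathcal X$ of sequences over it. Call $\mathcal X$ *acceleratable* if there are constants $\varepsilon>0$ and c, and one algorithm, with the following property. Each $X\in\mathcal X$ has an index of $n^{O(1)}$ bits with which the algorithm answers support queries in $O(n^{1-\varepsilon}k^c)$ time. The time needed to build the index is unrestricted.

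We assume the non-uniform Strong Exponential Time Hypothesis (see [9]), in the form that excludes success on infinitely many input lengths:

*For every η > 0 there is q such that no algorithm with $2^{(1-\eta)N}$ bits of advice solves q-SAT on N variables in time $2^{(1-\eta)N}$ for infinitely many N.*

**Theorem 3.** *Under this hypothesis, $\mathcal X$ is acceleratable if and only if there is $\gamma>0$ such that $\delta(X)=O(n^{1-\gamma})$ for $X\in\mathcal X$.*

The proof uses the familiar automaton that guesses a violated constraint [3,20], and the self-reduction used in [2,9]. Hashing allows us to run the automaton on a sequence that we did not choose.

*Proof.* Suppose $\delta(X)=O(n^{1-\gamma})$. Store the dictionary and parse that Theorem 1 gives for the threshold 1. Evaluating them with Boolean $k\times k$ matrices answers a query in $O(k^3\delta\log^2n)$ time.

Conversely, suppose $\mathcal X$ is acceleratable with $\varepsilon\le1$, $c\ge2$ and index size $O(n^E)$ for an integer $E\ge1$. Put $\gamma=\varepsilon/(2c+2)$, and suppose that infinitely many $X\in\mathcal X$ have $\delta(X)\ge n^{1-\gamma}$.

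Such an X has at least $\ell n^{1-\gamma}$ distinct substrings of some length ℓ, which forces $\ell\le n^\gamma$. For some offset, cutting X into consecutive blocks of length ℓ therefore yields at least $n^{1-\gamma}$ distinct complete blocks.

Let $v=\lfloor\log n^{1-\gamma}\rfloor$, and encode the blocks as bit vectors. A random affine map H from these vectors to $\mathbb F_2^v$ is pairwise independent. By the second moment method, any given point is the image of a block with probability at least 1/2. Hence there are v+1 maps whose images together cover $\mathbb F_2^v$. Our advice consists of these maps, ℓ, the offset and the index.

Given a nonempty q-CNF formula on v variables and one of the maps H, we build an HMM as follows. It first skips the offset. At the start of each block it chooses a clause. Its state records the clause, the position within the block, the letter being emitted, and the partial sums for the at most q bits of H that the clause mentions. The last position of a block can be reached only if these bits falsify the clause.

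This model has $k=O(\ell v^q)$ states. It gives X positive probability exactly when the image of every complete block falsifies the formula. So v+1 queries decide satisfiability, in time

$$n^{1-\varepsilon+c\gamma}\,v^{O(1)}=n^{1-\gamma-\varepsilon/2}\,v^{O(1)}\le2^{(1-\varepsilon/2)v}\,v^{O(1)}.$$

For a formula on $N=4Ev$ variables, try all assignments to N−v of the variables and apply this procedure to each resulting formula. The total time is $2^{(1-\varepsilon/(8E))N}N^{O(1)}$, and the advice has $O(2^{N/2})$ bits. The saving in the exponent does not depend on q, and the algorithm works for infinitely many N. This contradicts the hypothesis. □

## References

[1] A. Abboud, A. Backurs, K. Bringmann, and M. Künnemann. Fine-grained complexity of analyzing compressed data: Quantifying improvements over decompress-and-solve. In *Proc. FOCS*, 2017.

[2] A. Abboud and V. Vassilevska Williams. Fine-grained hardness for edit distance to a fixed sequence. In *Proc. ICALP*, 2021.

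[2a] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] A. Backurs and P. Indyk. Which regular expression patterns are hard to match? In *Proc. FOCS*, 2016.

[4] A. Backurs and C. Tzamos. Improving Viterbi is hard: Better runtimes imply faster clique algorithms. In *Proc. ICML*, pages 311–321, 2017.

[5] L.E. Baum. An inequality and associated maximization technique in statistical estimation for probabilistic functions of a Markov process. *Inequalities*, 3:1–8, 1972.

[6] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

[7] J. Eisner. Inside-outside and forward-backward algorithms are just backprop. In *Proc. Workshop on Structured Prediction for NLP*, 2016.

[8] N.J. Fine and H.S. Wilf. Uniqueness theorems for periodic functions. *Proc. AMS*, 16:109–114, 1965.

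[9] K. Gajulapalli, A. Golovnev, S. King, and S. Saraogi. Online orthogonal vectors revisited. arXiv:2605.04798, 2026.

[10] Z. Izhakian and G. Merlet. Semigroup identities of tropical matrices through matrix ranks. arXiv:1806.11028, 2018.

[11] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

[12] C. Jin. A note on NFA acceptance. arXiv:2612.28350, 2026.

[13] S. Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57:160–194, 2015.

[14] R.M. Karp, R.E. Miller, and A.L. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. In *Proc. STOC*, 1972.

[15] L.R. Kerr. *The effect of algebraic structure on the computational complexity of matrix multiplication.* PhD thesis, Cornell University, 1970.

[16] T. Kociumaka, G. Navarro, and N. Prezza. Toward a definitive compressibility measure for repetitive sequences. *IEEE Transactions on Information Theory*, 69(4):2074–2092, 2023.

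[17] B. Komarath, A. Pandey, and C.S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. In *Proc. ICALP*, 2022.

[17a] A. Lempel and J. Ziv. On the complexity of finite sequences. *IEEE Transactions on Information Theory*, 22(1):75–81, 1976.

[18] Y. Lifshits, S. Mozes, O. Weimann, and M. Ziv-Ukelson. Speeding up HMM decoding and training by exploiting sequence repetitions. *Algorithmica*, 54(3):379–399, 2009.

[19] S. Mozes, O. Weimann, and M. Ziv-Ukelson. Speeding up HMM decoding and training by exploiting sequence repetitions. In *Proc. CPM*, 2007.

[20] A. Potechin and J. Shallit. Lengths of words accepted by nondeterministic finite automata. *Information Processing Letters*, 162:105993, 2020.

[21] S. Raskhodnikova, D. Ron, R. Rubinfeld, and A. Smith. Sublinear algorithms for approximating string compressibility. *Algorithmica*, 65(3):685–709, 2013.

[22] W. Rytter. Application of Lempel-Ziv factorization to the approximation of grammar-based compression. *Theoretical Computer Science*, 302:211–222, 2003.

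[23] A. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, 13(2):260–269, 1967.
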